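# Prior Conformity Holds Mode by Mode: A Dimension-Free Limit on the Fragmentation of Bayesian Neural Network Posteriors

Claude

*Autonomous unpublished manuscript*

**Abstract.** The weight marginals of overparametrized Bayesian neural networks (BNNs) resemble the prior, and this is often read as evidence against a fragmented posterior. Marginals alone cannot show this, because many small modes can average to a Gaussian. We prove that analytic activations, such as tanh or GELU, rule this out. Suppose the posterior has Kullback–Leibler divergence $K$ from its Gaussian prior. At fixed depth and bounded normalized layer norms, the connected equal-probability set through a typical sample then has prior mass at least $\exp(-\tilde O(K+1))$. The number of weights, the sample size and the noise level enter only through logarithms. For data from a narrow teacher, the interior weights therefore conform to the prior within a single mode, for sample sizes up to a stretched exponential in the width. The proof rests on a dimension-free form of the Milnor–Thom bound in Gaussian space. For ReLU the theorem fails: we construct posteriors whose marginals conform although each typical mode is tiny.

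## 1 INTRODUCTION

The shape of a BNN posterior determines what a local sampler can reach. In large experiments, Kobialka et al. (2026) found that the separated peaks in the marginals of small networks disappear under overparametrization, and that interior weights come to look like draws from the prior. They call this *prior conformity* and take it to suggest a connected posterior. For two-layer ReLU networks they describe *equal-probability manifolds* of minimum-norm solutions. For deeper networks, their account of conformity uses a local Gaussian approximation.

Marginals pooled over thousands of chains leave three questions open. *Does each mode conform to the prior, or only their average? How small can the connected region around a posterior sample be? Does the answer survive when there are far more observations than weights?* The last question matters because overparametrization, in their sense, compares the network with the data-generating function rather than with the sample size.

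We answer these questions for the exact posterior of deep analytic networks. The controlling quantity is the information $K$ that the data add to the prior.

**Our Contributions**

- We prove a Milnor–Thom bound that does not depend on the dimension. In a set of degree $D$, the components of Gaussian measure at most $e^{-H}$ have total measure $O(De^{-cH/D^2})$ (Theorem 1).
- For analytic networks and arbitrary data, we bound the prior mass of a typical mode from below in terms of $K$. This holds even if the norm of every neuron is held fixed (Theorem 2).
- We deduce prior conformity within single modes and, when $K$ is small compared with the width, the merging of permuted copies of a sample. Both allow sample sizes superpolynomial in the width (Corollaries 1 and 2).
- We give inputs on which ReLU and tanh posteriors both conform to the prior, while the first is shattered and the second is not (Theorem 3).

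## 2 RELATED LITERATURE

**Mode Connectivity** Low-loss paths between trained networks were observed by Garipov et al. (2018) and Draxler et al. (2018). Proofs cover widths of the order of the sample size $n$ or of the dimension of the feature space (Nguyen, 2019; Venturi et al., 2019; Kim et al., 2025), and widths of order $\sqrt n$ under conditions on the features (Nguyen et al., 2021). Others cover dropout-stable solutions (Kuditipudi et al., 2019) and copies of a narrower network (Simsek et al., 2021). These constructions switch neurons off or reallocate weight between them. They join given endpoints, but do not measure the level set through a typical posterior sample.

**Bayesian Neural Networks** Sommer et al. (2024) study the connectedness of posterior modes empirically. Hron et al. (2022) show that a reparametrized posterior approaches the prior as the width $M$ grows with the data fixed. For classifiers with bounded smooth activations, Tiwary et al. (2026) prove log-Sobolev inequalities when $M\gg n^2$ for two layers, and when $M\gg n^3$ on a high-probability domain for deeper networks. These conclusions are stronger than ours, since they control mixing. Our results reach widths that are polylogarithmic in $n$.

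**Counting Components** The bounds of Milnor (1964) and their analogues for sigmoidal networks (Karpinski and Macintyre, 1997; Bucarelli et al., 2024) are at least exponential in the number of parameters. The closest dimension-free result we know is due to Kane (2011), who bounds the Gaussian surface area of a degree-$D$ threshold function by restricting it to random great circles. Combined with Gaussian isoperimetry, this shows that components of mass at most $e^{-H}$ have total mass $O(D/\sqrt H)$. A posterior can live on a set of prior mass $e^{-K}$, so we need exponential decay in $H$. We obtain it by combining Kane's restriction idea, on spheres of higher dimension, with hypercontractivity. Passing from polynomials to smooth functions by Taylor approximation goes back to Yomdin (1985).

## 3 THE INTERPLAY BETWEEN PRIOR CONFORMITY AND FRAGMENTATION

**Setup and Notation** The network has $L\ge2$ layers, hidden width $M$, and inputs $x_1,\dots,x_n\in\mathbb R^p$ with $\|x_i\|\le1$. It computes
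$$h_0=x,\qquad z_l=W_lh_{l-1},\qquad h_l=\big(M^{-1/2}\phi(z_l),\,1\big),\qquad f(x;w)=z_L\in\mathbb R .$$
The constant coordinate of $h_l$ supplies the biases. The vector $w=(W_1,\dots,W_L)$ lies in $\mathbb R^d$, and layer $l$ has $d_l$ weights. Interior layers, those with $1<l<L$, have $d_l=M(M+1)$.

The prior is $\gamma=\mathcal N(0,I_d)$. Given losses $\ell_i\ge0$, we set
$$\mathcal L(w)=\sum_{i=1}^n\ell_i(f(x_i;w)),\qquad \pi\propto e^{-\mathcal L}\gamma,\qquad K=\mathrm{KL}(\pi\,\|\,\gamma).$$
Constants $C,c>0$ may change from line to line. Unless stated otherwise, they depend only on $L$ and $\phi$.

Since $\gamma$ is a product measure, the divergences of the one-dimensional marginals of $\pi$ sum to at most $K$. Hence most weights of layer $l$ conform to the prior as soon as $K\ll d_l$.

### 3.1 Instructive Example

A small value of $K$ does not by itself limit fragmentation. Tile $\mathbb R^d$ by open cubes of side $s$, keep those on which $\sum_j\lfloor w_j/s\rfloor$ is even, and condition $\gamma$ on their union. Reflecting one coordinate flips the parity. So the conditioned law has $K=\log2$, and all of its marginals on $d-1$ coordinates are exactly Gaussian. Yet its components are cubes of arbitrarily small size.

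### 3.2 The Influence of Bounded Degree

A set of bounded degree cannot behave like this in any dimension.

**Theorem 1.** *Let $X\subseteq\mathbb R^d$ be defined by polynomial inequalities $P_1\ge0,\dots,P_s\ge0$ whose degrees sum to $D$. For every $H>0$, the connected components $A$ of $X$ satisfy*
$$\sum_{A:\ \gamma(A)\le e^{-H}}\gamma(A)\ \le\ 30\,(D+6)\exp\Big(-\frac{H}{15\,(D+5)^2}\Big).$$

The idea is to intersect $X$ with the image of a $k$-dimensional sphere under a Gaussian matrix. This slice meets at most $(CD)^{k+1}$ components, whatever the value of $d$. By hypercontractivity, a small component occupies a fraction of only about $(Ck/H)^{k/2}$ of the slice. The small components therefore fill very little of it.

The power of $D$ in the exponent cannot be lowered below one. The set $\{w_1^2\cdots w_m^2\ge t\}$ has degree $2m$ and $2^m$ congruent components, whose total mass tends to one as $t\downarrow0$.

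**The Bayesian Perspective** Every event $E$ satisfies
$$\pi(E)\le\frac{K+\log2}{\log(1/\gamma(E))}.\tag{1}$$
For polynomial networks with squared loss, Theorem 1 therefore applies directly to the sublevel sets of $\mathcal L$. Their components of prior mass below $\exp(-CD^2(K+\log D))$ carry little posterior mass.

## 4 GENERAL ANALYTIC NETWORKS

**Assumption 1.** The functions $\phi$ and $\ell_i$ extend holomorphically to the strip $|\operatorname{Im}z|<1$. On this strip, $|\phi'(z)|\le C_\phi$ and $|\ell_i(z)|\le\beta(1+|z|^2)$ for some $\beta\ge1$.

This covers tanh, sigmoid, softplus, SiLU and GELU. It covers the logistic loss with constant $\beta$, and the Gaussian loss $(y_i-z)^2/(2\sigma^2)$, $\sigma\le1$, with $\beta=(1+\max_iy_i^2)/\sigma^2$.

We use a restrictive notion of a mode. Choose groups of weights $S_1,\dots,S_q\subseteq[d]$ with $S_1=[d]$ and $q\le2d$, and put
$$T(w)=\big(\mathcal L(w),\ \|w_{S_1}\|^2,\dots,\|w_{S_q}\|^2\big).$$

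**Definition 1 (Mode).** For $\varepsilon\in(0,1]$, the mode $\mathcal M_\varepsilon(w)$ is the path component of $w$ in $\{v:\|T(v)-T(w)\|_\infty<\varepsilon\}$.

On $\mathcal M_\varepsilon(w)$, the log posterior density stays within $3\varepsilon/2$ of its value at $w$. The mode is thus a thin, connected equal-probability set. The groups may be the layers. They may also be the incoming and outgoing weights of every neuron, which forbids paths that rescale neurons or switch them off. A lower bound on the size of $\mathcal M_\varepsilon(w)$ applies in particular to the component of $w$ in $\{\mathcal L<\mathcal L(w)+\varepsilon\}$.

### 4.1 The Size of a Typical Mode

For $B\ge1$, let
$$\mathcal W_B=\Big\{w:\ \max_i\|W_1x_i\|\le B\sqrt M,\ \ \max_{l\ge2}\|W_l\|_{\rm op}\le B\sqrt M,\ \ \|w\|\le B\sqrt d\Big\}.$$

**Theorem 2.** *Let Assumption 1 hold, and let $B\ge1$ and $\varepsilon,\delta\in(0,1]$. Put*
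$$\Lambda=\log\frac{3ndB\beta}{\varepsilon},\qquad H=C\,B^{4L}\Lambda^{2L+5}\,\frac{K+q}{\delta}.$$
*There is a set of posterior mass at least $\pi(\mathcal W_B)-\delta$ that is covered by at most $e^H$ modes and on which*
$$\gamma\big(\mathcal M_\varepsilon(w)\big)\ge e^{-H}.$$
*Moreover, $\pi(\mathcal W_B)\ge1-\delta$ whenever $B^2\ge C\big(1+M^{-1}(\log n+(K+1)/\delta)\big)$.*

The theorem assumes nothing about how the data arise. Its linear dependence on $K$ is optimal. Indeed, $\pi(\mathcal M_\varepsilon(w))\le1$ gives
$$-\log\gamma(\mathcal M_\varepsilon(w))\ge\log\frac{d\pi}{d\gamma}(w)-\varepsilon,$$
and the right side has posterior mean $K-\varepsilon$.

A network is not a polynomial of low degree on a whole slice. The proof cuts the slice into pieces on which *all* preactivations, at *all* inputs, are nearly constant. Real Gaussian perturbations give a poor count of these pieces, because second-order terms can add up across $M$ neurons. We use complex perturbations, under which holomorphic functions have no such drift.

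### 4.2 Prior Conformity Within a Mode

**Corollary 1.** *The set in Theorem 2 can be chosen so that each of its points $w$ has the following properties.*

1. *Condition $\pi$ on $\mathcal M_\varepsilon(w)$. For $r\le d_l$, the divergence from $\mathcal N(0,I_r)$ of the joint law of $r$ weights of layer $l$, averaged over all choices of these weights, is at most $r(H+2)/d_l$.*
2. *A fresh draw from the prior lies within distance $\sqrt{2H}+t$ of $\mathcal M_\varepsilon(w)$ with probability at least $1-e^{-t^2/2}$.*
3. *Suppose that every group is a union of layers, $M\ge9$ and $\lceil H\rceil\le M/4$. Then each hidden layer contains fewer than $\lceil H\rceil$ exceptional neurons such that all even permutations of the remaining neurons, within their layers, map $w$ into $\mathcal M_\varepsilon(w)$.*

For $H\ll M^2$, the first statement gives conformity of the interior layers without averaging over modes. For $H\ll d$, the second says that a mode passes close to almost every prior draw, whereas two prior draws are about $\sqrt{2d}$ apart. For $H\ll M$, the third says that most of the permutation symmetry is realized inside one mode.

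### 4.3 The Role of the Activation

We say that the labels are *drawn from the model* if $y_i=f(x_i;w^*)+\sigma\xi_i$, where $w^*\sim\gamma$ and the $\xi_i$ are independent standard Gaussians, and the loss is Gaussian with the same $\sigma$.

**Theorem 3.** *Let $L=2$, $p=M$ and $\varepsilon=M^{-5}$. Let the groups be $[d]$, the rows of $W_1$, and the $M$ individual output weights. For large $M$ there are $n=M^{O(1)}$ inputs and a noise level $\sigma=M^{-O(1)}$ for which the following holds when the labels are drawn from the model.*

1. *For both ReLU and tanh, $\mathbb EK\le CM^{7/4}\log M$.*
2. *For tanh, $\gamma(\mathcal M_\varepsilon(w))\ge\exp(-M^{7/4}\log^{11}M)$ with probability tending to one.*
3. *For ReLU, with probability tending to one, no row of $W_1$ moves by more than $M^{-1/5}$ within $\mathcal M_\varepsilon(w)$. In particular, $\gamma(\mathcal M_\varepsilon(w))\le\exp(-\frac15M^2\log M)$.*

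*The probabilities are taken over the labels and $w\sim\pi$.*

In both networks, all but a vanishing fraction of the $M^2$ first-layer marginals conform to the prior. In the ReLU network this arises purely from averaging over modes, as in Section 3.1. A row of $W_1$ has length about $\sqrt M$, and within a mode it is almost frozen.

## 5 THE INFLUENCE OF OVERPARAMETRIZATION

Overparametrization enters by making $K$ small compared with the size of a layer. In this section $\phi$ satisfies Assumption 1, the loss is Gaussian with $\sigma\le1$, $p\le M$, and $\Lambda_0=\log(3nM/(\sigma\varepsilon))$. The inputs are arbitrary. We consider two settings.

**(N) Narrow teacher.** The labels are $y_i=f^*(x_i)+\xi_i$. The teacher $f^*$ has the same depth and activation and has width $m\le M$. It omits the width normalization, and its weight matrices have bounded operator norms. The $\xi_i$ are independent with $\mathbb Ee^{t\xi_i}\le e^{t^2\sigma^2/4}$ for all real $t$, which includes noiseless labels. Constants may depend on the norm bound.

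**(F) Fixed input dimension.** The labels are drawn from the model and $\log n\le M$. Constants may depend on $p$.

**Proposition 1.** *In setting (N), $\mathbb EK\le CmM\Lambda_0$. In setting (F), $\mathbb EK\le C\Lambda_0^{Lp+1}$.*

The first bound combines the narrow-teacher construction of Buzaglo et al. (2024) with a standard information inequality (see Zhang, 2006).

**Corollary 2.** *Fix $\delta>0$. With probability at least $1-\delta$ over the labels and $w\sim\pi$, the bound $\gamma(\mathcal M_\varepsilon(w))\ge e^{-H}$ and the conclusions of Corollary 1 hold with*
$$H=C_\delta\,M\,m^{2L+1}\Lambda_0^{4L+6}\quad\text{in (N), if }q=O(M),$$
$$H=C_\delta\,\Lambda_0^{Lp+2L+6}\quad\text{in (F), if }q\le L+1 .$$

Take a fixed teacher and let $n/(\sigma\varepsilon)\le\exp(M^a)$ with $a<1/(4L+6)$. Then $H=o(M^2)$, so the interior layers conform within a typical mode, even when the observations vastly outnumber the weights. The bound says nothing about the last layer, or about a first layer with few inputs, since these have only $O(M)$ weights. These are the layers in which Kobialka et al. (2026) observe multimodal or concentrated marginals. In setting (F), a width polylogarithmic in $n/(\sigma\varepsilon)$ already gives $H=o(M)$, and permuted copies merge.

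## 6 DISCUSSION

For analytic networks, the information $K$ controls both the marginals of the posterior and the size of its modes. For ReLU networks it controls only the marginals.

**Practical Considerations** Theorem 3 shows that smooth pooled marginals do not certify that a ReLU posterior is unfragmented. With an analytic activation, an upper bound on $K$ does certify large modes. Since $\mathcal L\ge0$, we have $K\le\mathbb E_\mu\mathcal L+\mathrm{KL}(\mu\|\gamma)$ for every distribution $\mu$. Any variational fit therefore supplies such a bound.

**Limitations** We prove that typical modes are large, not that there is only one. Connectedness also does not bound mixing times, since entropic barriers may remain (Di Carlo et al., 2025). The powers of $B$ and $\Lambda$ grow with depth, so the bounds are asymptotic in nature. For $K\gg M$ they weaken unless the layer norms are known to stay bounded. Setting (N) requires the noise variance to be at most half the variance that the likelihood assumes. Finally, the ReLU example relies on holding individual neuron norms fixed.

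## A EXTERNAL RESULTS

We use Gaussian concentration and the variational formula for relative entropy, which implies (1) (Boucheron et al., 2013). We also use the following results.

- **Components** (Milnor, 1964, Theorem 3). A subset of $\mathbb R^k$ defined by non-strict polynomial inequalities whose degrees sum to $D$ has at most $\frac12(D+2)(D+1)^{k-1}$ connected components.
- **Hypercontractivity** (Nelson, 1973). If $g,g'$ are jointly Gaussian, each with law $\gamma$ and with cross-covariance $\rho I$, then $\mathbb P(g\in A,g'\in A)\le\gamma(A)^{2/(1+|\rho|)}$.
- **Han's inequality** (Han, 1978). For a law $\mu$ on $\mathbb R^k$, the average divergence of its $r$-coordinate marginals from $\mathcal N(0,I_r)$ is at most $\frac rk\mathrm{KL}(\mu\|\mathcal N(0,I_k))$.
- **Subgroups of small index** (Dixon and Mortimer, 1996, Theorem 5.2B). Let $M\ge9$ and $1\le r\le M/4$. A subgroup of the symmetric group on $[M]$ of index less than $\binom Mr$ contains all even permutations that fix a certain set of fewer than $r$ points pointwise.
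- **Nets** (Haussler and Welzl, 1987). For a class of VC dimension $v$ and $N\ge2$, with positive probability $N$ independent samples meet every member whose probability is at least $Cv\log(N)/N$.

## B OMITTED PROOFS AND DERIVATIONS

Throughout, $G$ is a $d\times(k+1)$ standard Gaussian matrix and $U$ is an independent uniform point of the unit sphere $\mathbb S^k$. Then $GU\sim\gamma$.

### B.1 A Slicing Lemma and the Proof of Theorem 1

**Lemma 1.** *Let $k\ge1$. Let $\mathcal A$ be a countable family of disjoint Borel sets, each of prior mass at most $e^{-H}$, with union $A_*$. Suppose that a measurable set of pairs $(G,u)$, called stable, has two properties:*

1. *$\mathbb P\big((G,U)\text{ is stable}\mid GU\big)\ge3/4$ on the event $GU\in A_*$.*
2. *For every $G$, the set $\{Gu:(G,u)\text{ is stable}\}$ meets at most $N$ members of $\mathcal A$.*

*Then $\gamma(A_*)\le8N\eta$, where $\eta=\big(1+\frac H{2k+2}\big)^{-k/2}$.*

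*Proof.* Let $U'$ be an independent copy of $U$, and let $\rho=U\cdot U'$. Given $U$ and $U'$, the vectors $GU$ and $GU'$ have cross-covariance $\rho I$. Since $\frac{1-|\rho|}{1+|\rho|}\ge\frac{1-\rho^2}4$, hypercontractivity gives, for $A\in\mathcal A$,
$$\mathbb P(GU\in A,\ GU'\in A)\le\gamma(A)\,\mathbb Ee^{-H(1-\rho^2)/4}.$$

The variable $1-\rho^2$ has the law of $Y/S$, where $Y\sim\chi^2_k$ and $S-Y\sim\chi_1^2$ are independent. The ratio $Y/S$ is independent of $S$, and $\mathbb ES=k+1$. Jensen's inequality in $S$ therefore gives
$$\mathbb Ee^{-H(1-\rho^2)/4}\le\mathbb Ee^{-HY/(4k+4)}=\eta .$$

On the event $GU\in A_*$, let $R$ be the fraction of $\mathbb S^k$ that $G$ maps into the member of $\mathcal A$ containing $GU$. Summing over $A$ gives $\mathbb E[R;\,GU\in A_*]\le\eta\gamma(A_*)$. Hence $\mathbb P(GU\in A_*,\,R>4\eta)\le\gamma(A_*)/4$. By the first property,
$$\mathbb P\big(GU\in A_*,\ (G,U)\text{ is stable},\ R\le4\eta\big)\ge\gamma(A_*)/2 .$$
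For fixed $G$, the second property confines this event to at most $N$ subsets of the sphere, each of measure at most $4\eta$. Its probability is thus at most $4N\eta$. ∎

*Proof of Theorem 1.* Let $\mathcal A$ consist of the components of mass at most $e^{-H}$, and call every pair stable. The set $\{u\in\mathbb S^k:Gu\in X\}$ is defined in $\mathbb R^{k+1}$ by inequalities of total degree at most $D+4$. Each of its components is mapped by $G$ into one component of $X$. We may therefore take $N=\frac12(D+6)(D+5)^k$, and Lemma 1 gives
$$\gamma(A_*)\le4(D+6)\Big(\frac{(2k+2)(D+5)^2}H\Big)^{k/2}.$$
Let $b=H/(2e^2(D+5)^2)$. If $b\ge2$, the choice $k=\lfloor b\rfloor-1$ yields
$$\gamma(A_*)\le4(D+6)e^{-k}\le4e^2(D+6)e^{-b}.$$
If $b<2$, the last expression exceeds one. Finally, $2e^2<15$. ∎

### B.2 Proof of Theorem 2

Index the preactivations of all layers, including the output, at all $n$ inputs by $\alpha$. There are at most $nML$ of them. For $v,w\in\mathbb C^d$, put
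$$\varrho(v,w)=\max_\alpha|z_\alpha(v)-z_\alpha(w)|,$$
with $\varrho=\infty$ if either forward pass leaves the strip of Assumption 1. For a sufficiently small $c\le1/2$, let
$$\theta=cB^{-L}\Lambda^{-1/2},\qquad\zeta=\frac{\theta}{5B\sqrt d}.$$

**Lemma 2 (Complex perturbations).** *Let $w\in\mathcal W_B$. Let $Z\in\mathbb C^d$ have independent circularly symmetric Gaussian entries with a common variance at most $\theta^2$. With probability at least $15/16$, we have $\varrho(w+Z+e,w)<1/16$ for all $e\in\mathbb C^d$ with $\|e\|\le\theta$.*

*Proof.* Let $\Omega$ be the open set of $v=(V_1,\dots,V_L)\in\mathbb C^d$ with $\varrho(v,w)<1$ and $\|V_l-W_l\|_{\rm op}<\sqrt M$ for $l\ge2$. Every $z_\alpha$ is holomorphic on $\Omega$.

On $\Omega$ we have $\|z_1\|\le2B\sqrt M$ and $\|V_l\|_{\rm op}\le2B\sqrt M$ for $l\ge2$. Since $|\phi(z)|\le|\phi(0)|+C_\phi|z|$, induction gives $\|h_l\|\le CB^l$. Also $\|\partial z_{l+1}/\partial z_l\|_{\rm op}\le2BC_\phi$. The gradient of $z_\alpha$ in $V_l$ is the outer product of $\partial z_\alpha/\partial z_l$ and $h_{l-1}$. Therefore
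$$\|\nabla z_\alpha\|\le\Gamma:=CB^L\quad\text{on }\Omega .$$

Realize $Z$ as the value, at a time at most $\theta^2$, of a complex Brownian motion $Z_t$ whose entries have variance $t$. Let $\tau$ be the first time at which either $\varrho(w+Z_t,w)=1/32$, or the block of $Z_t$ in some layer $l\ge2$ has operator norm $\sqrt M/2$.

Up to time $\tau$ the process stays in $\Omega$. By holomorphy, Itô's formula for $z_\alpha(w+Z_t)$ has no drift term. Its real and imaginary parts are martingales with quadratic variation at most $\Gamma^2t$. The operator norm of each block is a submartingale with mean at most $C\theta\sqrt M$ at time $\theta^2$. The exponential martingale inequality and Doob's inequality give
$$\mathbb P(\tau\le\theta^2)\le4nML\exp\Big(-\frac1{2\cdot64^2\,\Gamma^2\theta^2}\Big)+C\theta .$$
This is at most $1/16$ for small $c$, because $\Lambda\ge\max(1,\log nM)$.

Suppose that $\tau>\theta^2$, and move along the segment from $w+Z$ to $w+Z+e$. While the segment stays in $\Omega$, the distance $\varrho(\cdot,w)$ increases by at most $\Gamma\theta<1/32$, and the operator norms increase by at most $\theta<1/2$. So the segment never leaves $\Omega$, and the claim follows. ∎

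For $u\in\mathbb S^k$, write $v\in\mathbb C^{k+1}$ as $v=tu+v_\perp$ with $u^\top v_\perp=0$. Here $\top$ denotes transposition without conjugation. Define
$$\mathcal V_u=\{v:\ |t|\le\zeta,\ \ \|v_\perp\|\le\theta,\ \ |v_\perp^\top v_\perp|\le\zeta^2\}.$$
Call $(G,u)$ *stable* if $Gu\in\mathcal W_B$ and $\varrho(G(u+v),Gu)<1/16$ for at least half of the $v\in\mathcal V_u$, measured by volume.

**Lemma 3 (Covering a slice).** *Let $k\ge2$.*

1. *$\mathbb P((G,U)\text{ is stable}\mid GU)\ge3/4$ on the event $GU\in\mathcal W_B$.*
2. *For each $G$ there are at most $2\zeta^{-6}(4/\theta)^{2k}$ centers $w_0\in\mathcal W_B$ such that every stable $u$ has $\varrho(Gu,w_0)\le1/8$ for one of them.*

*Proof.* Condition on $U=u$ and $GU=w\in\mathcal W_B$, and fix $v\in\mathcal V_u$. The vector $Gv_\perp$ is independent of $Gu$. Its entries are independent centered complex Gaussians $Y$ with $\mathbb E|Y|^2=\|v_\perp\|^2$ and $\mathbb EY^2=\omega:=v_\perp^\top v_\perp$. These two moments determine the law. Hence $Gv$ has the law of
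$$Z+e,\qquad e=tw+\sqrt\omega\,g,$$
where $Z$ is circularly symmetric with variance $\|v_\perp\|^2-|\omega|$ and $g\sim\gamma$ is independent of $Z$.

With probability at least $15/16$ we have $\|g\|\le4\sqrt d$, and then $\|e\|\le\zeta(B+4)\sqrt d\le\theta$. By Lemma 2, each $v$ violates the required inequality with probability at most $1/8$. Fubini's theorem and Markov's inequality prove the first claim.

For the second claim we bound the volume of $\mathcal V_u$. In a real orthonormal basis of $u^\perp$, write $v_\perp=(v',v_k)$ with $v'\in\mathbb C^{k-1}$. Take $\|v'\|\le\theta/2$, and take $v_k$ within $\zeta^2/2$ of a square root of $-v'^\top v'$. Then $\|v_\perp\|\le\theta$ and $|v_\perp^\top v_\perp|\le\zeta^2$. Thus
$$\operatorname{vol}\mathcal V_u\ \ge\ \pi\zeta^2\cdot\frac{\pi\zeta^4}4\cdot\frac{\pi^{k-1}(\theta/2)^{2k-2}}{(k-1)!},$$
where $\pi$ here denotes the usual constant. This is at least $\zeta^6(\theta/4)^{2k}$ times the volume $\pi^{k+1}2^{2k+2}/(k+1)!$ of the ball of radius $2$ in $\mathbb C^{k+1}$.

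Consider stable points $u_1,u_2,\dots$ with $\varrho(Gu_a,Gu_b)\ge1/8$ for $a\ne b$. The sets
$$\{u_a+v:\ v\in\mathcal V_{u_a},\ \varrho(G(u_a+v),Gu_a)<1/16\}$$
are disjoint by the triangle inequality. They lie in that ball, and each has at least half the volume of $\mathcal V_{u_a}$. So there are at most $2\zeta^{-6}(4/\theta)^{2k}$ such points. The images of a maximal family serve as centers. ∎

**Lemma 4 (Polynomial approximation).** *Let $w_0\in\mathcal W_B$, and let $J=\lceil C\Lambda\rceil$ with $C$ sufficiently large. There are real polynomials $\tilde z_\alpha$ and $\tilde{\mathcal L}$ of degree at most $(J+1)^L$ such that, for real $w$ with $\|w\|\le B\sqrt d$:*

1. *If $\varrho(w,w_0)\le1/8$, then $\max_\alpha|\tilde z_\alpha(w)-z_\alpha(w_0)|\le1/4$.*
2. *If $\max_\alpha|\tilde z_\alpha(w)-z_\alpha(w_0)|\le1/2$, then $|\tilde{\mathcal L}(w)-\mathcal L(w)|\le\varepsilon/8$.*

*Proof.* In the forward pass, replace the activation at each hidden index $\alpha$ by its Taylor polynomial of degree $J$ about $z_\alpha(w_0)$. Replace each $\ell_i$ by its Taylor polynomial of degree $J$ about $f(x_i;w_0)$. This defines $\tilde z_\alpha$ and $\tilde{\mathcal L}$. The preactivations of layer $l$ have degree at most $(J+1)^{l-1}$, which gives the degree bound. Below, $C'$ denotes constants that do not depend on $J$.

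By Cauchy's estimates, each Taylor polynomial of $\phi$ has error at most $C_\phi2^{-J}$ within distance $1/2$ of its center. Fix an input and put $e_l=\|\tilde z_l(w)-z_l(w)\|$, so that $e_1=0$. If all entries of $\tilde z_l(w)$ lie within $1/2$ of their centers, then
$$e_{l+1}\le B\sqrt d\,C_\phi\,(e_l+2^{-J}).$$
As long as this condition holds in the earlier layers, we get $e_l\le e^{C'\Lambda}2^{-J}\le1/8$. Induction over the layers proves the first claim.

Under the hypothesis of the second claim, the same bound applies to $e_L$. We have $|f(x_i;w_0)|\le CB^L\sqrt M$, so $|\ell_i|\le e^{C'\Lambda}$ on the unit disc about this value. Cauchy's estimates bound the Taylor error of $\ell_i$ by $e^{C'\Lambda}2^{-J}$ within radius $1/2$, and $|\ell_i'|$ by $e^{C'\Lambda}$ within radius $3/4$. Summing over $i$ gives $|\tilde{\mathcal L}-\mathcal L|\le e^{C'\Lambda}2^{-J}\le\varepsilon/8$. ∎

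*Proof of Theorem 2.*

*1) Cells.* Let $t(w)$ be the point of the lattice $(\varepsilon/4)\mathbb Z^{q+1}$ obtained by rounding $T(w)$, so that $\|T(w)-t(w)\|_\infty\le\varepsilon/8$. The entries of $T$ lie in $[0,e^{C\Lambda}]$ on $\mathcal W_B$. So $t(w)$ takes at most $e^{C\Lambda q}$ values there.

Let $O_t=\{v:\|T(v)-t\|_\infty<3\varepsilon/4\}$. A *cell* is the intersection of $\{w\in\mathcal W_B:t(w)=t\}$ with a component of the open set $O_t$. The cells form a countable partition of $\mathcal W_B$. Each cell is contained in $\mathcal M_\varepsilon(w)$ for each of its points $w$, because $3\varepsilon/4+\varepsilon/8<\varepsilon$.

*2) Counting cells on a slice.* Let $k=\lceil\Lambda q+(K+1)/\delta\rceil+3$. Fix $G$, a center $w_0$ from Lemma 3, and a lattice point $t$. Let $\tilde T$ be $T$ with $\mathcal L$ replaced by $\tilde{\mathcal L}$, and define
$$P(w)=\sum_\alpha\big(2(\tilde z_\alpha(w)-z_\alpha(w_0))\big)^{2J}+\sum_{a=0}^q\Big(\frac{2(\tilde T_a(w)-t_a)}\varepsilon\Big)^{2J},$$
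$$X=\{u\in\mathbb S^k:\ \|Gu\|^2\le B^2d,\ \ P(Gu)\le1\}.$$

Suppose that $u$ is stable, $\varrho(Gu,w_0)\le1/8$ and $t(Gu)=t$. By Lemma 4, every term of $P(Gu)$ is at most $4^{-J}$. There are at most $nML+q+1\le4^J$ terms, so $u\in X$.

Conversely, let $u\in X$. Every term of $P(Gu)$ is at most one, and Lemma 4 gives $\|T(Gu)-t\|_\infty\le5\varepsilon/8$. So $G$ maps each component of $X$ into a single component of $O_t$.

It follows that the cell of a stable point is determined by its center, its lattice point and its component of $X$. The inequalities defining $X$ have total degree at most $C\Lambda^{L+1}$. By Milnor's bound, the stable points meet at most
$$N=2\zeta^{-6}(4/\theta)^{2k}\cdot e^{C\Lambda q}\cdot(C\Lambda^{L+1})^{k+1}$$
cells. Since $k\ge\Lambda q$ and $\zeta^{-1}\le e^{C\Lambda}$, we have $N\le D^k$ with $D=CB^{2L}\Lambda^{L+2}$.

*3) Discarding small cells.* We have $k\le C\Lambda(K+q)/\delta$. With a large enough constant in its definition, $H\ge e^2D^2(2k+2)$. By Lemmas 1 and 3, the cells of prior mass at most $e^{-H}$ have total prior mass at most
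$$8D^k(eD)^{-k}=8e^{-k}.$$
By (1), their posterior mass is at most $(K+\log2)/(k-\log8)\le\delta$.

The remaining cells are disjoint and each has prior mass greater than $e^{-H}$. There are at most $e^H$ of them, and their union is the required set.

*4) The choice of $B$.* The first two kinds of norms in the definition of $\mathcal W_B$ have prior mean at most $3\sqrt M$, and $\|w\|$ has prior mean at most $\sqrt d$. All of them are $1$-Lipschitz in $w$, and $d\ge M$. For $B\ge3$, Gaussian concentration gives
$$\gamma(\mathcal W_B^c)\le(n+L)\,e^{-(B-3)^2M/2}.\tag{2}$$
Together with (1), this proves the last statement. ∎

### B.3 Proof of Corollary 1

Let $w$ lie in a cell of prior mass greater than $e^{-H}$.

The loss varies by less than $2\varepsilon$ on $\mathcal M_\varepsilon(w)$. The conditioned posterior therefore has density at most $e^{H+2}$ with respect to $\gamma$. Its marginal on layer $l$ has divergence at most $H+2$, and Han's inequality gives the first statement.

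The distance to $\mathcal M_\varepsilon(w)$ is $1$-Lipschitz. Let $\mu$ be its mean under $\gamma$. Gaussian concentration gives $e^{-H}\le\gamma(\mathcal M_\varepsilon(w))\le e^{-\mu^2/2}$, so $\mu\le\sqrt{2H}$. The upper tail bound gives the second statement.

For the third statement, permutations of hidden neurons preserve $T$, $\mathcal W_B$ and $\gamma$. They therefore permute the cells and preserve their masses. The cell of $w$ has an orbit of size at most $e^H$. Put $r=\lceil H\rceil$. In the symmetric group of any one hidden layer, the stabilizer of this cell has index at most
$$e^H<4^r\le(M/r)^r\le\binom Mr .$$
It thus contains all even permutations outside a set of fewer than $r$ neurons. Products of such permutations over the layers also stabilize the cell, which is contained in $\mathcal M_\varepsilon(w)$. ∎

### B.4 Proofs of Proposition 1 and Corollary 2

Write $F(w)=(f(x_i;w))_{i\le n}$. For a Lipschitz activation, conditioning layer by layer gives $\mathbb E_\gamma f(x_i;w)^4\le C$.

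**Lemma 5.** *Let the labels be drawn from the model, and let $\mathcal U\subseteq\mathbb R^n$ be a fixed subspace. Then*
$$\mathbb EK\le\frac{\dim\mathcal U}2\log\Big(1+\frac{Cn}{\sigma^2}\Big)+\frac{\mathbb E_\gamma\operatorname{dist}(F,\mathcal U)^2}{2\sigma^2}.$$

*Proof.* The left side is the mutual information between $w^*$ and $y$. Entropy is subadditive, and Gaussians maximize it at a given second moment. So for every orthonormal basis $(e_a)$,
$$\mathbb EK\le\frac12\sum_a\log\big(1+\mathbb E_\gamma(F\cdot e_a)^2/\sigma^2\big).$$
Choose a basis adapted to $\mathcal U$ and use $\log(1+s)\le s$ on $\mathcal U^\perp$. ∎

*Proof of Proposition 1 in setting (N).* We embed the teacher in the first $m$ neurons of each layer. Assign target values to the first $m$ rows of each hidden weight matrix and to the output row. In the first layer, use the teacher's weights. In later layers, use $\sqrt M$ times the teacher's weights on the first $m$ inputs, its bias on the constant input, and zero elsewhere. With these values the network equals $f^*$, whatever the other weights are.

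There are at most $CmM$ targets, and their squares sum to at most $CmM$. Let $E$ be the event that each of these weights lies within $\sigma n^{-1/2}(2M)^{-C}$ of its target and that the other weights have total norm at most $\sqrt{2d}$. On a ball of radius polynomial in $M$, the Lipschitz constant of $f$ in $w$ is polynomial in $M$. For large $C$ we therefore have $\|F-F^*\|\le\sigma$ on $E$, where $F^*=(f^*(x_i))_i$. The Gaussian density and Markov's inequality give $\log(1/\gamma(E))\le CmM\Lambda_0$.

Put
$$\Delta(w)=\frac{\|F(w)-F^*\|^2-2\,\xi\cdot(F(w)-F^*)}{2\sigma^2},$$
so that $\pi\propto e^{-\Delta}\gamma$. The variational formula for relative entropy gives the two inequalities
$$K+\mathbb E_\pi\Delta\le\log\frac1{\gamma(E)}+\mathbb E_\gamma[\Delta\mid E],\qquad-2\,\mathbb E_\pi\Delta\le K+\log\mathbb E_\gamma e^{-2\Delta}.$$
Adding twice the first to the second yields
$$K\le2\log\frac1{\gamma(E)}+2\,\mathbb E_\gamma[\Delta\mid E]+\log\mathbb E_\gamma e^{-2\Delta}.$$
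The noise assumption implies $\mathbb E\xi_i=0$ and $\mathbb E_\xi e^{-2\Delta(w)}\le1$ for every $w$. Taking expectations and applying Jensen's inequality gives $\mathbb EK\le2\log(1/\gamma(E))+1$. ∎

*Proof of Proposition 1 in setting (F).* Let $w\sim\gamma$, $t=C\sqrt{\Lambda_0}$ and $r=ct^{-L}$. Fix $x_0$ in the unit ball, and let $\mathcal P_l\subset\mathbb C^p$ be the polydisc of radius $2^{-l}r$ about $x_0$.

Suppose that $h_{l-1}$ is holomorphic in $x$ on $\mathcal P_{l-1}$, with $\|h_{l-1}(x)-h_{l-1}(x_0)\|\le\eta_{l-1}$. This holds for $l=1$ with $\eta_0=\sqrt p\,r$. The Taylor coefficients $a_\nu$ of $h_{l-1}$, for multi-indices $\nu\ne0$, satisfy
$$\|a_\nu\|\le\eta_{l-1}(2^{1-l}r)^{-|\nu|}.$$
They are independent of $W_l$. So an entry of $W_la_\nu$ exceeds $t|\nu|\|a_\nu\|$ in modulus with probability at most $4e^{-t^2|\nu|^2/4}$. Outside an event of probability $CMe^{-t^2/4}$, every entry of $z_l(x)-z_l(x_0)$ is thus bounded on $\mathcal P_l$ by
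$$t\eta_{l-1}\sum_\nu|\nu|2^{-|\nu|}\le Ct\eta_{l-1}.$$
If this is at most $1/2$, the hypothesis passes to the next layer with $\eta_l=Ct\eta_{l-1}$. Our choice of $r$ allows all $L$ steps.

On the resulting event, $f$ is holomorphic on $\mathcal P_L$ and stays within $1/2$ of $f(x_0;w)$. On $\mathcal P_{L+1}$ it is therefore within $\sigma/\sqrt n$ of a polynomial of degree $C\Lambda_0$.

Cover the unit ball by $Ct^{Lp}$ such polydiscs, and assign each input to one that contains it. Let $\mathcal U$ consist of the vectors that are given by a polynomial of this degree on each class. Then $\dim\mathcal U\le C\Lambda_0^{Lp/2+p}\le C\Lambda_0^{Lp}$. If the constant in $t$ is large, a union bound gives $\operatorname{dist}(F,\mathcal U)\le\sigma$ outside an event of probability $\sigma^4/n^2$. Since $\mathbb E\|F\|^4\le Cn^2$, the Cauchy–Schwarz inequality gives $\mathbb E\operatorname{dist}(F,\mathcal U)^2\le C\sigma^2$. Lemma 5 completes the proof. ∎

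*Proof of Corollary 2.* By Markov's inequality, with probability at least $1-\delta/2$ we have both $K\le C_\delta\mathbb EK$ and $\|y\|^2\le C_\delta nM$. We apply Theorem 2 with $\delta/4$ in place of $\delta$.

In (N), its last statement allows $B^2=C_\delta m\Lambda_0$. In (F), a posterior sample has marginal law $\gamma$, so (2) allows $B=C_\delta$. In both settings $\Lambda\le C_\delta\Lambda_0$. Substituting these bounds and Proposition 1 into the definition of $H$ gives the result. ∎

### B.5 Proof of Theorem 3

The inputs form many tiny clusters. A typical ReLU network is affine on each cluster, and the likelihood then prevents any kink from crossing the center of a cluster.

*1) The inputs.* Let $N=\lceil M^{7/4}\rceil$. On a sphere in $\mathbb R^M$, the sets $\{c:(b\cdot c)(b'\cdot c)<0\}$ form a class of VC dimension $O(M)$. Their uniform measure is proportional to the angle between $b$ and $b'$. By the net theorem there are $c_1,\dots,c_N$ of norm $1/2$ such that, for all nonzero $b,b'$,
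$$(b\cdot c_i)(b'\cdot c_i)\ge0\ \text{ for all }i\quad\Longrightarrow\quad\angle(b,b')\le CM^{-3/4}\log M.\tag{3}$$

Let $s=26$ and $h=M^{-5}$, and identify $\mathbb R^s$ with the span of the first $s$ coordinates. The inputs are the points $c_i+\lambda u$ with $i\le N$, $u\in h\mathbb Z^s$ and $\|u\|\le2$. Their number $n$ is polynomial in $M$ and does not depend on $\lambda$. Set
$$\lambda=(nM^{10})^{-8},\qquad\sigma^2=n\lambda^{9/4}.$$

*2) The information bound.* Let $\mathcal U$ consist of the vectors that are affine in $u$ on every cluster, so that $\dim\mathcal U\le27N$. For $b\sim\mathcal N(0,I_M)$, let
$$R=\phi(b\cdot c_i+\lambda\,b\cdot u)-\phi(b\cdot c_i)-\lambda\,\phi'(b\cdot c_i)\,b\cdot u .$$
For tanh, $\mathbb ER^2\le C\lambda^4$. For ReLU, $|R|\le\lambda|b\cdot u|$, and $R=0$ unless $|b\cdot c_i|\le\lambda|b\cdot u|$. The latter event requires $|b\cdot c_i|\le\sqrt\lambda$ or $|b\cdot u|\ge1/\sqrt\lambda$, so it has probability at most $C\sqrt\lambda$. By Cauchy–Schwarz, $\mathbb ER^2\le C\lambda^{9/4}$.

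The output weights are independent and centered. For both activations we thus get $\mathbb E_\gamma\operatorname{dist}(F,\mathcal U)^2\le Cn\lambda^{9/4}=C\sigma^2$. Lemma 5 proves the first statement.

*3) The tanh network.* The pair $(w,y)$ has the same law as $(w^*,y)$. By (2), $w\in\mathcal W_4$ with probability tending to one. Put $\delta=(\log M)^{-1/3}$. With probability tending to one, $K\le CM^{7/4}\log(M)/\delta$ and $\Lambda\le C\log M$. Theorem 2 with $B=4$ and $q=2M+1$ then gives
$$H\le CM^{7/4}\log^{10}(M)/\delta^2\le M^{7/4}\log^{11}M$$
for large $M$.

*4) A typical ReLU sample.* Let $b_j$ be the rows of $W_1$, let $\omega_j$ be their projections to $\mathbb R^s$, and let $a_j$ be the output weights. Again $(w,y)$ has the law of $(w^*,y)$. With probability tending to one, $\mathcal L(w)\le n$ and, for all $i$ and all $j\ne j'$,
$$1\le\|b_j\|\le2\sqrt M,\qquad|a_j|\ge M^{-2},\qquad\|\omega_j\|\le\log M,$$
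$$|b_j\cdot c_i|>2\lambda\log M,\qquad\|\omega_j\wedge\omega_{j'}\|\ge M^{-1/6}.$$
These follow from Gaussian tail and density bounds and a union bound. For the last one, the wedge norm is $\|\omega_j\|$ times the distance from $\omega_{j'}$ to the line through $\omega_j$. Each factor is below $M^{-1/12}$ with probability $O(M^{-25/12})=o(M^{-2})$. On this event, $f(\cdot\,;w)$ is affine on every cluster.

*5) No kink reaches a center.* Let $v\in\mathcal M_\varepsilon(w)$ have weights $b_j',\omega_j',a_j'$. The norm constraints give $|a_j'|\ge M^{-2}/2$ and $\big|\|b_j'\|-\|b_j\|\big|\le\varepsilon$. If $(b_j\cdot c_i)(b_j'\cdot c_i)\ge0$ for all $i,j$, then (3) gives, for large $M$,
$$\|b_j'-b_j\|\le M^{-1/5}\quad\text{for all }j.\tag{4}$$
It therefore suffices to show that no product $b_j'\cdot c_i$ vanishes along a path in $\mathcal M_\varepsilon(w)$ that starts at $w$.

Suppose otherwise. Let $v$ be the first point of the path at which some product vanishes, say $b_j'\cdot c_i=0$. Then (4) holds at $v$. Hence all projections $\omega_{j'}'$ have norm at most $2\log M$, and their pairwise wedge norms are at least $M^{-1/6}/2$. In particular, $\|\omega_j'\|\ge1/M$, and for $j'\ne j$ the component of $\omega_{j'}'$ orthogonal to $\omega_j'$ has norm at least $1/M$.

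The kink of neuron $j$ contains the disc $\{u\perp\omega_j':\|u\|\le1\}$ in cluster $i$. For $j'\ne j$, the inequality
$$|b_{j'}'\cdot c_i/\lambda+\omega_{j'}'\cdot u|\le M^{-3}$$
holds on a fraction $O(M^{-2})$ of this disc. So some point $u_0$ of the disc violates it for every $j'\ne j$. All neurons other than $j$ are then affine within distance $M^{-4}$ of $u_0$.

Let $u_1$ be a grid point nearest to $u_0$. Let $e$ be a coordinate vector with $|\omega_j'\cdot e|\ge\|\omega_j'\|/\sqrt s$, and put $\kappa=sh|\omega_j'\cdot e|\ge M^{-6}$. The three grid points $u_1$ and $u_1\pm she$ lie within $M^{-4}$ of $u_0$, and
$$|\omega_j'\cdot u_1|\le\|\omega_j'\|\sqrt s\,h/2\le\kappa/2 .$$
The second difference of $u\mapsto\phi(\omega_j'\cdot u)$ at these points is $\kappa-|\omega_j'\cdot u_1|\ge\kappa/2$. So the corresponding second difference of $F(v)$ has modulus at least
$$M^{-1/2}|a_j'|\,\lambda\kappa/2\ge\lambda M^{-9},$$
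while that of $F(w)$ is zero.

On the other hand, $\mathcal L(w)\le n$ and $\mathcal L(v)\le n+1$ give $\|F(v)-F(w)\|\le4\sigma\sqrt n$. Every second difference of $F(v)-F(w)$ therefore has modulus at most
$$10\,\sigma\sqrt n=10\,n\lambda^{9/8}=10\,\lambda M^{-10}.$$
This is a contradiction for large $M$.

Thus (4) holds throughout $\mathcal M_\varepsilon(w)$. Each of the $M^2$ entries of $W_1$ is confined to an interval of length $2M^{-1/5}$, which has Gaussian measure at most $M^{-1/5}$. Hence $\gamma(\mathcal M_\varepsilon(w))\le M^{-M^2/5}$. ∎
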